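# Too Much Antithesis: A Tour of What Negative Association Can and Cannot Do for Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract:** Antithetic Monte Carlo has two guiding principles. Negative association (NA) makes a sample safe for monotone integrands. Extreme antithesis (EA), a constant sum in each coordinate, makes it exact for linear ones. The antihype fractals of Craiu and Meng obey both. We determine all the limiting variances that NA samples of $k$ uniform points in a cube can have as $k\to\infty$: the obvious constraint on pairs of points is the only one that NA imposes. In particular, in every dimension, finite or infinite, there are NA samples that are never worse than independent sampling and have variance $o(1/k)$ for every square-integrable integrand. The proof uses compactness and gives no rate. We then show that EA destroys this possibility. In dimension two or more, an NA sample with EA cannot reduce the variance of the simplest interaction at all, and no NA sample has root mean squared error $o(1/k)$ on all quadratics. In dimension one, the error on quadratics cannot be $o(k^{-7/2})$.

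*Key words and phrases:* Antithetic variates, extreme antithesis, Latin hypercube sampling, Markov chain Monte Carlo, negative association, order barrier, randomized quasi-Monte Carlo.

## 1. Setting Out – Negative Association

The idea behind antithetic sampling is that when some draws are too large, the others should be too small. *Negative association* (Joag-Dev and Proschan (1983)) takes this literally: increasing functions of disjoint groups of draws are never positively correlated. For a monotone integrand, an NA sample then does at least as well as an independent one under every convex loss (Shao (2000)). The property also survives monotone transformations, such as the updates of an attractive Markov chain.

Independent draws are NA too, so safety alone gains nothing. Craiu and Meng (2005) therefore asked in addition for *extreme antithesis*, which for uniform variates means a constant sum. Pursuing both goals led them to the antihype fractals (Craiu and Meng (2006)). Behind that pursuit lies a basic question. How much variance can be removed without giving up NA, and is going to the extreme the way to remove it?

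To first order, all of it can be removed. Theorem 1 characterizes the limiting variances of NA samples on a cube, and zero is among them. But in dimension two or more this cannot be done with EA. By Theorems 2 and 3, an NA sample that integrates the coordinates exactly, or very nearly so, gains nothing on their interaction.

Section 2 fixes the setting and states the characterization, and Section 3 builds the samples. Sections 4 and 5 visit the obstructions, and Section 6 offers a puzzle to take home. A lemma on rare events is proved in the Appendix.

## 2. Antithetic Schemes

### 2.1. The Monte Carlo setting

Let $1\le d\le\infty$. A *scheme* of size $k$ consists of random points $Z_1,\dots,Z_k$, each uniform on $[0,1]^d$. In Markov chain Monte Carlo (MCMC), $Z_i$ is the whole stream of uniform variates that drives the $i$th chain. Throughout, "increasing" means nondecreasing in every coordinate. Writing $Z_A=(Z_i)_{i\in A}$, we call the scheme NA if
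$$\operatorname{Cov}\{f(Z_A),g(Z_B)\}\le 0$$
for all disjoint $A,B$ and all bounded increasing Borel $f,g$. This is implied by negative association of the individual coordinates of all the points. The scheme has EA if each coordinate of $\sum_iZ_i$ is almost surely constant.

For $f,g\in L^2=L^2([0,1]^d)$, put
$$Q_k(f,g)=\frac1k\operatorname{Cov}\Big\{\sum_i f(Z_i),\sum_i g(Z_i)\Big\},\qquad Q_k(f)=Q_k(f,f).$$
The sample average of $f$ is unbiased and has variance $Q_k(f)/k$. Independent sampling has $Q_k(f,g)=\operatorname{Cov}(f,g)$, the covariance under the uniform law. Applying NA to pairs of points gives
$$Q_k(f,g)\le \operatorname{Cov}(f,g)\quad\text{for all bounded increasing } f,g. \tag{2.1}$$

### 2.2. The antihype fractal and its relatives

Let $\pi_1,\pi_2,\dots$ be independent random permutations of $\{0,\dots,k-1\}$, viewed as vectors. The *antihype vector* $\sum_t\pi_t/k^t$ has uniform components and EA. It is the weak limit of iterated Latin hypercube samples, which are NA (Craiu and Meng (2005)).

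To carry NA to the limit, Craiu and Meng (2006) asked whether monotone functions are almost everywhere continuous on its fractal support. They need not be: the indicator of $\{\sum_i u_i\ge k/2\}$ is discontinuous at every point of the support. The limit is NA nonetheless, by an argument of Esary, Proschan and Walkup (1967). The defining inequality passes to the limit for continuous functions. An increasing Borel set is approximated from within by closed increasing sets $C$, and $1_C$ is the limit of the continuous increasing functions $(1-j\operatorname{dist}(\cdot,C))_+$.

For $d\ge2$, the usual practice is to generate the coordinates independently of one another, whether by antithetic pairs, antihype vectors or Latin hypercube sampling (McKay, Beckman and Conover (1979)). See Casarin, Craiu, Frattarolo and Robert (2024) for many such constructions. Consider the simplest interaction,
$$p(z)=(z^1-\tfrac12)(z^2-\tfrac12). \tag{2.2}$$
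With independently generated NA coordinates, $E\{p(Z_i)p(Z_j)\}$ is a product of two nonpositive covariances for $i\neq j$. Hence $Q_k(p)\ge\operatorname{Var}(p)$. For Latin hypercube sampling, $Q_k(f)\to\|f-f_{\rm add}\|^2$, where $f_{\rm add}$ is the best additive approximation to $f$ (Stein (1987)).

Scrambled nets do much better, with $Q_k(f)\to0$ for all $f\in L^2$ (Owen (1997)). Their dependence has been studied through pairwise and orthant conditions (Lemieux (2018); Gnewuch, Wnuk and Hebbinghaus (2019)), and Doerr and Gnewuch (2021) showed that certain conditions of this kind fail. We will see in Section 4 that large nets are never NA. To our knowledge, no NA scheme with $d\ge2$ was known to beat the Monte Carlo rate even on all quadratics.

### 2.3. Which variances are attainable?

**Theorem 1.** *Let $1\le d\le\infty$ and let $Q$ be a symmetric bilinear form on $L^2$. The following are equivalent.*

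(i) *There are NA schemes of sizes $k=1,2,\dots$ with $Q_k(f,g)\to Q(f,g)$ for all $f,g\in L^2$.*

(ii) *$Q$ is continuous and nonnegative definite, $Q(1,1)=0$, and $Q(f,g)\le\operatorname{Cov}(f,g)$ for all bounded increasing $f,g$.*

*The schemes in* (i) *can be taken exchangeable.*

Increasing functions of independent variables are nonnegatively correlated (Harris (1960)), so $Q=0$ satisfies (ii). The construction gives slightly more in this case.

**Corollary 1.** *For every $d\le\infty$ there are exchangeable NA schemes such that, for every $f\in L^2$, we have $Q_k(f)\le\operatorname{Var}(f)$ for all $k$ and $Q_k(f)\to0$.*

Take $d=\infty$. A single sequence of NA couplings of $k$ parallel chains then gives variance $o(1/k)$ for the average of any fixed square-integrable output, such as an MCMC estimate from a run of fixed length. Each chain keeps its exact law.

That (i) implies (ii) follows from (2.1) and the uniform boundedness principle, applied to the continuous seminorms $Q_k(\cdot)^{1/2}$. The converse occupies the next section.

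## 3. Building Negatively Associated Schemes

### 3.1. Reduction to a grid

Let $\Omega=\{-\ell,\dots,\ell\}^r$ with $\ell,r\ge1$. Let $N=|\Omega|$ and let $\mu$ be the uniform law on $\Omega$. Denote by $\mathcal H$ the space of mean-zero functions on $\Omega$, with the inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$ of $L^2(\mu)$. Let $\mathcal K\subset \mathcal H$ be the cone of increasing functions.

**Proposition 1.** *Let $\Sigma$ be a symmetric nonnegative definite operator on $\mathcal H$ such that*
$$\langle u,\Sigma u'\rangle\le\langle u,u'\rangle\quad\text{for } u,u'\in\mathcal K. \tag{3.1}$$
*For every $\epsilon>0$ and all large $k$, there are exchangeable NA points $\omega_1,\dots,\omega_k$, each with law $\mu$, such that*
$$\Big|\frac1k\operatorname{Var}\sum_i u(\omega_i)-\langle u,\Sigma u\rangle\Big|\le\epsilon|u|^2\quad\text{for all }u\in \mathcal H.$$

This implies Theorem 1. At stage $j$, cut each of the first $\min(j,d)$ axes into $3^j$ equal intervals, and index the cells by $\Omega$. Restricted to mean-zero functions of the cell, $Q$ is given by an operator satisfying (3.1). Choose the cells of the $k$ points by Proposition 1 with $\epsilon=1/j$, and place the points independently and uniformly in their cells.

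Given the cells, disjoint groups of points are independent, and conditional expectations of increasing functions are increasing in the cells. So the scheme is NA. If $f_j$ is the conditional expectation of $f$ given the cell, then
$$Q_k(f)=Q_k(f_j)+\|f-f_j\|^2,\qquad |Q_k(f_j)-Q(f_j,f_j)|\le \operatorname{Var}(f_j)/j. \tag{3.2}$$
Let $j=j(k)\to\infty$ slowly enough, using independent sampling until the first stage is available. Since $f_j\to f$ in $L^2$, we get $Q_k(f)\to Q(f,f)$, and (i) follows by polarization. When $Q=0$, (3.2) also gives $Q_k(f)\le\operatorname{Var}(f)$, which proves Corollary 1.

To prove Proposition 1, we start from a reference law whose negative dependence is very strong on rare events. We multiply it by a weight that is bounded above and below, so that rare events remain safe. The weight is designed in the Gaussian limit, where it must produce the covariance $\Sigma$ and keep the remaining events strictly negatively correlated.

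### 3.2. Two cones

Let $e\in\mathcal K$ be the unit vector proportional to $x^1+\dots+x^r$, and write $u_e=\langle u,e\rangle$. There is $\kappa>0$ such that
$$\langle u,u'\rangle\ge0,\qquad u_e\ge\kappa|u|\qquad(u,u'\in\mathcal K). \tag{3.3}$$
The first inequality is Harris's. For the second, an increasing function has strictly positive covariance with every coordinate on which it depends. Thus $u_e>0$ on the compact set $\{u\in\mathcal K:|u|=1\}$.

Let $\mathcal C=\{v\in\mathcal H:\langle v,u\rangle\ge0\text{ for all }u\in\mathcal K\}$. By duality, a smooth function that is nondecreasing in all directions of $\mathcal C$ has its gradient in $\mathcal K$.

An *upper set* is a closed set $F\ne\emptyset,\mathcal H$ with $F+\mathcal C\subset F$. By (3.3), $e+v\in\mathcal C$ whenever $|v|\le\kappa$. Every upper set therefore has the form
$$F=\{y+te:\ y\perp e,\ t\ge\phi(y)\}, \tag{3.4}$$
where the *boundary function* $\phi$ is finite and $\kappa^{-1}$-Lipschitz.

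For points $\omega_1,\dots,\omega_n\in\Omega$ and $A\subset\{1,\dots,n\}$, define the centered counts
$$s_A=n^{-1/2}\sum_{i\in A}(N1_{\{\omega_i\}}-1)\in \mathcal H,\qquad\text{so that}\quad \langle s_A,u\rangle=n^{-1/2}\sum_{i\in A}u(\omega_i).$$
Suppose two configurations satisfy $s'_A-s_A\in\mathcal C$. Then every increasing subset of $\Omega$ contains at least as many points of $\omega'_A$ as of $\omega_A$. By Hall's marriage theorem, $\omega_A\le\omega'_A$ after relabeling. Consequently, every nonempty, increasing, permutation-invariant event for $\omega_A$ equals $\{s_A\in F\}$ for an upper set $F$, namely a finite union of translates of $\mathcal C$.

### 3.3. A Gaussian blueprint

Put $\Sigma_0=I-\frac12e\otimes e$. Given a random vector $S\in \mathcal H$, an independent standard Gaussian $D\in \mathcal H$, and $\alpha=1-\beta\in(0,1)$, set
$$\xi=\alpha S+\sqrt{\alpha\beta}\,D,\qquad \eta=\beta S-\sqrt{\alpha\beta}\,D. \tag{3.5}$$
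These will be the limiting counts of two complementary groups of points.

**Lemma 1.** *Assume* (3.1) *and let $\epsilon>0$. There is a random vector $S$, symmetric about zero, such that:*

(a) *$\|\operatorname{Cov}(S)-\Sigma\|\le\epsilon$;*

(b) *$S$ has a continuous density $h$ with respect to $N(0,\Sigma_0)$, lying between two positive constants;*

(c) *$P(\xi\in F,\eta\in G)<P(\xi\in F)P(\eta\in G)$ for all $\alpha\in(0,1)$ and all upper sets $F,G$.*

**Proof.** Take $\delta>0$ small, and then $\gamma>0$ small in terms of $\delta,\kappa,\Sigma$. Choose a smooth nondecreasing function $\theta$ on $[0,\infty)$ that equals $\delta$ on $[0,1/\delta]$, equals $\pi/2$ for large arguments, and satisfies $t\theta'(t)\le\gamma$. This is possible because $\int^\infty dt/t=\infty$. For $w=(w_1,w_2)\in \mathcal H\times \mathcal H$, define
$$T(w)=\cos\theta(|w|)\,\Sigma^{1/2}w_1+\sin\theta(|w|)\,\Sigma_0^{1/2}w_2 .$$
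Let $S=T(W)$ with $W=(W_1,W_2)$ standard Gaussian. The map $T$ is odd, and $|T(w)|\le C|w|$ with $C$ depending only on $\Sigma$. As $\delta\to0$, $T(W)\to\Sigma^{1/2}W_1$ in mean square. This gives (a).

The Jacobian of $T$ is $J(w)=L_{\theta(|w|)}+O(\gamma)$, uniformly in $w$, where $L_\theta=(\cos\theta\,\Sigma^{1/2},\ \sin\theta\,\Sigma_0^{1/2})$. For small $\gamma$, the symmetric part of $\partial T/\partial w_2$ is at least $\frac12(\sin\delta)I$. So $T(w_1,\cdot)$ is a diffeomorphism of $\mathcal H$. It agrees with $w_2\mapsto\Sigma_0^{1/2}w_2$ when $|w|$ is large. Hence the density of $S$ given $W_1=w_1$, relative to $N(0,\Sigma_0)$, is positive, jointly continuous in $(w_1,s)$, and equal to one outside a compact set. Averaging over $W_1$ gives (b).

For $u,u'\in\mathcal K$ and $\theta_1,\theta_2\in[\delta,\pi/2]$, (3.1) and (3.3) give
$$\begin{aligned}\langle L_{\theta_1}^\top u,L_{\theta_2}^\top u'\rangle
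&=\cos\theta_1\cos\theta_2\langle u,\Sigma u'\rangle+\sin\theta_1\sin\theta_2\{\langle u,u'\rangle-\tfrac12u_eu'_e\}\\
&\le\langle u,u'\rangle-\tfrac12(\sin^2\delta)\,u_eu_e'.\end{aligned}$$
Since $|u||u'|\le\kappa^{-2}u_eu'_e$, for small $\gamma$ and all $w,w'$ we have
$$\langle J(w)^\top u,J(w')^\top u'\rangle-\langle u,u'\rangle\le-\tfrac14(\sin^2\delta)\,u_eu'_e. \tag{3.6}$$

We now use Gaussian interpolation, the method behind Pitt's (1982) association theorem. Let $V,V'$ be independent standard Gaussian vectors and $V_t=tV+\sqrt{1-t^2}\,V'$. For smooth $\Phi,\Psi$ with bounded gradients,
$$\operatorname{Cov}\{\Phi(V),\Psi(V)\}=\int_0^1E\langle\nabla\Phi(V),\nabla\Psi(V_t)\rangle\,dt$$
(Houdré, Pérez-Abreu and Surgailis (1998)). Let $f,g$ be the convolutions of $1_F,1_G$ with a smooth probability density supported in the unit ball. Their gradients lie in $\mathcal K$. Take $V=(W,D)$, and let $\eta_t$ be $\eta$ computed from $V_t$. By (3.6),
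$$\operatorname{Cov}\{f(\xi),g(\eta)\}\le-\frac{\alpha\beta\sin^2\delta}{4}\int_0^1E\{\partial_ef(\xi)\,\partial_eg(\eta_t)\}\,dt. \tag{3.7}$$

Both derivatives are nonnegative. For $t\le1/2$, the Gaussian terms in (3.5) give $(\xi,\eta_t)$ a density that is bounded below on each compact set, uniformly in $t$. By (3.4), if $M$ is large, $f$ and $g$ rise from $0$ to $1$ along each segment $\{y+\tau e:|\tau|\le M\}$ with $y\perp e$ and $|y|\le1$. The integrals of $\partial_ef$ and $\partial_eg$ over the union of these segments thus equal a fixed positive number.

The right side of (3.7) is therefore at most a negative constant that does not depend on the smoothing density. Let its support shrink to zero. The boundaries of $F$ and $G$ are Lebesgue null, so (c) follows. $\square$

### 3.4. Back to finite samples

Draw $\omega_1,\dots,\omega_{2n}$ independently from $\mu$, and condition on the sum of all their coordinates being zero. Our reference law $P_n^0$ is the law of the first $n$ points. It is exchangeable and gives positive mass to every element of $\Omega^n$.

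Write $s=s_{\{1,\dots,n\}}$. By the local limit theorem, applied to the last $n$ points, the density of $P^0_n$ relative to $\mu^{\otimes n}$ is
$$\sqrt2\exp(-s_e^2/2)+o(1),\quad\text{uniformly on }\Omega^n. \tag{3.8}$$
Let $A,B$ partition $\{1,\dots,n\}$, with $|A|/n\to\alpha\in(0,1)$. Under $\mu^{\otimes n}$, the pair $(s_A,s_B)$ converges in law to (3.5) with $S\sim N(0,I)$. By (3.8), under $P_n^0$ it converges to (3.5) with $S\sim N(0,\Sigma_0)$. Moments converge too, because the densities (3.8) are uniformly bounded.

The *odds ratio* of two events $\mathcal F,\mathcal G$ is
$$\frac{P(\mathcal F\cap\mathcal G)\,P(\mathcal F^c\cap\mathcal G^c)}{P(\mathcal F\cap\mathcal G^c)\,P(\mathcal F^c\cap\mathcal G)} .$$
It exceeds one exactly when the events are positively correlated. The next lemma, proved in the Appendix, handles the events that the central limit theorem cannot see.

**Lemma 2.** *With $A,B$ as above, let $F_n,G_n$ be upper sets such that $\mathcal F=\{s_A\in F_n\}$ and $\mathcal G=\{s_B\in G_n\}$ are neither empty nor certain. Suppose each of the two sequences of boundary functions converges locally uniformly to a finite function, to $+\infty$, or to $-\infty$. If at least one limit is infinite, the odds ratio of $\mathcal F,\mathcal G$ under $P_n^0$ tends to zero.*

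**Proof of Proposition 1.** Take $S$ and $h$ from Lemma 1, and put $\chi(s)=s/(1+|s|)$. Define
$$dP_n\ \propto\ h(s)\{1+\langle v_n,\chi(s)\rangle\}\,dP_n^0 ,$$
where $v_n$ solves
$$E_n^0\{h(s)\,s\otimes\chi(s)\}\,v_n=-E_n^0\{h(s)\,s\}.$$
The matrix on the left converges to the positive definite matrix $E\{S\otimes S/(1+|S|)\}$. The right side converges to $-ES=0$. So $v_n$ exists for large $n$ and tends to zero.

Thus $dP_n/dP_n^0$ lies between two positive constants that do not depend on $n$. The law $P_n$ is exchangeable and gives $s$ mean zero, so each point has law exactly $\mu$. Under $P_n$, the pair $(s_A,s_B)$ converges, with its moments, to (3.5) with the $S$ of Lemma 1.

Fix $\alpha_0>0$. We claim that for large $n$,
$$\operatorname{Cov}_{P_n}\{f(\omega_A),g(\omega_B)\}\le0 \tag{3.9}$$
for all increasing $f,g$ and all partitions with $|A|,|B|\ge\alpha_0n$.

Suppose this fails along a sequence, on which we may assume $|A|/n\to\alpha\in(0,1)$. Averaging $f$ over permutations of $A$, and $g$ over permutations of $B$, leaves the covariance unchanged. Passing to level sets, we obtain positively correlated events $\{s_A\in F_n\}$ and $\{s_B\in G_n\}$, where $F_n,G_n$ are upper sets. Their boundary functions are uniformly Lipschitz. Along a subsequence, each therefore converges locally uniformly to a finite function or to $\pm\infty$.

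If both limits are finite, they define upper sets $F,G$. As $\xi$ and $\eta$ have densities, the covariances converge to $\operatorname{Cov}\{1_F(\xi),1_G(\eta)\}$. This is negative by Lemma 1(c), a contradiction. Otherwise, by Lemma 2, the odds ratio under $P_n^0$ tends to zero. The odds ratio under $P_n$ differs from it by a bounded factor, so it is eventually below one. This contradiction proves (3.9).

To remove the restriction on group sizes, we discard a few points. Given $k$, let $n=k+2\lceil\epsilon k\rceil$ and keep only $\omega_1,\dots,\omega_k$. Any two disjoint subsets of $\{1,\dots,k\}$ extend to a partition of $\{1,\dots,n\}$ whose parts both have at least $\epsilon k$ elements. By (3.9), the retained points are NA for large $k$. By exchangeability, with $\rho=(k-1)/(n-1)$,
$$\frac1k\operatorname{Var}\sum_{i\le k}u(\omega_i)=(1-\rho)|u|^2+\rho\operatorname{Var}\langle s,u\rangle .$$
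For large $k$ we have $1-\rho\le3\epsilon$ and $\|\operatorname{Cov}(s)-\Sigma\|\le2\epsilon$. Since $\epsilon$ was arbitrary, the proposition follows. $\square$

## 4. The Price of Going to the Extreme

### 4.1. Exact antithesis

The schemes of Corollary 1 make the variance of each coordinate sum $o(k)$. It is tempting to go one step further and make it zero. That step forfeits the whole gain on the interaction (2.2).

Call a scheme *Latin* if, in every coordinate, each interval $[j/k,(j+1)/k)$ contains exactly one point.

**Theorem 2.** *Consider NA schemes with $k\ge2$ and $2\le d<\infty$.*

(a) *If the scheme has EA, then $Q_k(p)\ge\operatorname{Var}(p)$.*

(b) *If it has EA and is exchangeable, then every multilinear polynomial $f=\sum_Jc_J\prod_{l\in J}(z^l-\frac12)$ satisfies*
$$Q_k(f)=\sum_{J\ne\emptyset}\frac{c_J^2}{12^{|J|}}\big\{1-(1-k)^{1-|J|}\big\}.$$

(c) *Along any sequence of exchangeable Latin NA schemes, $Q_k(f)\to\|f-f_{\rm add}\|^2$ for every product $f=\prod_la_l(z^l)$ of functions of bounded variation.*

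On multilinear integrands, then, no exchangeable scheme with NA and EA improves on independent antihype vectors. On such products, no exchangeable Latin NA design improves asymptotically on plain Latin hypercube sampling.

The tool is an inequality of the type introduced by Newman (1984). Let $f$ depend on some coordinates $(V_a)$ of $Z_A$, with Lipschitz constant $L_a$ in $V_a$. Let $g$ depend likewise on coordinates $(V'_b)$ of $Z_B$, with constants $L'_b$, where $A\cap B=\emptyset$. Then
$$|\operatorname{Cov}(f,g)|\le-\sum_{a,b}L_aL'_b\operatorname{Cov}(V_a,V'_b). \tag{4.1}$$
To see this, put $f^*=\sum L_aV_a$ and $g^*=\sum L'_bV'_b$. The functions $f^*\pm f$ and $g^*\pm g$ are increasing. Add the inequalities $\operatorname{Cov}(f^*+f,g^*\pm g)\le0$ and $\operatorname{Cov}(f^*-f,g^*\mp g)\le0$.

**Proof of Theorem 2.** Assume EA and center all coordinates. Write $Z_i=(X_i,Y_i)$, where $Y_i$ is any one coordinate and $X_i$ collects the rest. For each component $X_i^l$, we have $\sum_j\operatorname{Cov}(X_i^l,Y_j)=0$. The term $j=i$ vanishes and the others are nonpositive, so all of them vanish. By (4.1),
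$$X_A\text{ is independent of }Y_{A^c}\text{ for every }A. \tag{4.2}$$

First take $A^c=\{i\}$. By EA, $X_A$ determines $X_i$, so $Y_i$ is independent of $(X_1,\dots,X_k)$. Next take $A=\{i,j\}$. By EA, $Y_{A^c}$ determines $Y_i+Y_j$, which is therefore independent of $(X_i,X_j)$. Since $2Y_iY_j=(Y_i+Y_j)^2-Y_i^2-Y_j^2$,
$$E(Y_i\mid X_i,X_j)=0,\qquad E(Y_iY_j\mid X_i,X_j)=E(Y_iY_j). \tag{4.3}$$

Apply (4.3) to one coordinate at a time. It shows that distinct centered monomials at $Z_i$ and $Z_j$ are uncorrelated, and that the covariance for the monomial indexed by $J$ is $\prod_{l\in J}\operatorname{Cov}(Z_i^l,Z_j^l)$. For $|J|=2$ this is nonnegative, proving (a). Under exchangeability and EA each factor is $-1/\{12(k-1)\}$ for $i\ne j$, proving (b).

For (c), replace each coordinate by the index of its interval. The index vectors are NA and have constant sums, and each has independent coordinates. So (4.2) holds for them. Now $Y_{\{i,j\}^c}$ determines the unordered pair $\{Y_i,Y_j\}$. Hence $a(Y_i)a(Y_j)$ is independent of $(X_i,X_j)$ for every function $a$.

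If the $a_l$ are constant on the intervals, $E\{f(Z_i)f(Z_j)\}$ therefore factors over the coordinates. By exchangeability, each coordinate's indices form a uniform random permutation. So $Q_k(f)$ is exactly its value under Latin hypercube sampling. In general, replacing each $a_l$ by its averages over the intervals changes $\sum_if(Z_i)$ by $O(1)$ for any Latin scheme, because the $a_l$ have bounded variation. This changes $Q_k(f)^{1/2}$ by $O(k^{-1/2})$, and Stein's limit gives (c). $\square$

The proof of (a) applies to cell indices on any regular grid. Suppose that, for some $m\ge2$, the $m^2$ grid squares of a two-dimensional projection always receive equally many points. Then the two indices and their product all have constant sums, so the scheme is not NA, however its points are ordered. This covers jittered grids, orthogonal-array designs of strength two, and all sufficiently large scrambled nets of fixed base and quality parameter.

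### 4.2. Nearly exact antithesis

The obstruction persists when the coordinate sums are allowed to fluctuate a little.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For any NA scheme with $d\ge2$, let $v$ be the larger of $\operatorname{Var}(\sum_iZ_i^1)$ and $\operatorname{Var}(\sum_iZ_i^2)$. Then*
$$Q_k(p)\ge(1-C\sqrt v)\operatorname{Var}(p).$$
*In particular, at least one of $z^1$, $z^2$ and $p$ is integrated with root mean squared error at least $c/k$, where $c>0$ is absolute.*

**Proof.** We may assume $v\le1$. Let $X_i,Y_i\in[-\frac12,\frac12]$ be the first two coordinates after centering, with sums $S_X,S_Y$. Below, $C$ denotes varying absolute constants.

We use one moment bound. A mean-zero $L$-Lipschitz function $g$ on the square is a difference of two increasing functions of oscillation at most $CL$. By NA, the moment generating function of the sum of either one is at most its value under independence. Hoeffding's bound then gives
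$$\Big\|\sum_jg(X_j,Y_j)\Big\|_4\le CL\sqrt k. \tag{4.4}$$

Fix a smooth compactly supported $\psi$ with $\psi(t)=t^2$ on $[-1,1]$. For $i\ne j$, the variable $\psi(Y_i+Y_j-S_Y)$ depends only on $Y_{\{i,j\}^c}$. All the covariances $\operatorname{Cov}(X_i,Y_l)$ are nonpositive, so (4.1) gives
$$\sum_{i\ne j}\big|\operatorname{Cov}\{X_iX_j,\psi(Y_i+Y_j-S_Y)\}\big|\le Ck\,|\operatorname{Cov}(S_X,S_Y)|\le Ckv. \tag{4.5}$$

Next we remove $S_Y$. Let $\Delta_{ij}=\psi(Y_i+Y_j-S_Y)-\psi(Y_i+Y_j)$. Write $\psi(t)=\int\hat\psi(\lambda)\exp(\mathrm i\lambda t)\,d\lambda$ and $R_\lambda=\sum_jX_j\exp(\mathrm i\lambda Y_j)$. Then
$$\sum_{i\ne j}X_iX_j\Delta_{ij}=\int\hat\psi(\lambda)\{\exp(-\mathrm i\lambda S_Y)-1\}\Big\{R_\lambda^2-\sum_jX_j^2\exp(2\mathrm i\lambda Y_j)\Big\}d\lambda .$$
By (4.4), $\|R_\lambda\|_4^2\le C(1+\lambda^2)k$. By Cauchy–Schwarz, the expectation of the last display is at most $Ck\sqrt v$ in absolute value.

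Also $E|\Delta_{ij}|\le C\sqrt v$. Moreover $\sum_{i\ne j}|E(X_iX_j)|\le k/12$, since these expectations are nonpositive and $\operatorname{Var}(S_X)\ge0$. Combining these bounds with (4.5),
$$\Big|\sum_{i\ne j}\operatorname{Cov}\{X_iX_j,(Y_i+Y_j)^2\}\Big|\le Ck\sqrt v. \tag{4.6}$$

The squares in (4.6) contribute little. Since $X_i$ and $Y_i$ are independent, (4.4) gives
$$\Big|\sum_{i\ne j}\operatorname{Cov}(X_iX_j,Y_i^2)\Big|=\Big|E\Big\{S_X\sum_iX_i\big(Y_i^2-\tfrac1{12}\big)\Big\}\Big|\le C\sqrt{kv}.$$
It follows that
$$\sum_{i\ne j}E(X_iY_iX_jY_j)\ge\sum_{i\ne j}E(X_iX_j)E(Y_iY_j)-Ck\sqrt v\ge-Ck\sqrt v.$$
Adding the diagonal terms proves the inequality.

For the last assertion, either $\sqrt v\ge1/(2C)$, and a coordinate has error at least $1/(2Ck)$, or $p$ has error at least $\{\operatorname{Var}(p)/(2k)\}^{1/2}$. $\square$

## 5. A Speed Limit on the Line

In one dimension there are no interactions. One might hope for a cousin of the antihype fractal that is NA and exact for quadratics as well as for linear functions. There is none, for any $k$.

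**Theorem 4.** *Let $U_1,\dots,U_k$ be NA and uniform on $[0,1]$. Then at least one of $u$ and $u^2$ is integrated with root mean squared error at least $k^{-7/2}/5120$.*

**Proof.** Let $v$ be the larger of $\operatorname{Var}(\sum U_i)$ and $\operatorname{Var}(\sum U_i^2)$, and let $m=\min_iU_i$. We have $P\{m<1/(4k)\}\le1/4$, and NA gives $P(m>2/k)\le\exp(-2)$. Ten intervals of the form $[c,5c/4]$ cover $[1/(4k),2/k]$. So there is $c\in[1/(4k),1]$ with $P(c\le m\le5c/4)\ge1/20$.

Put $b=E\sum_j(U_j-c)^2$ and $R=\sum_j(U_j-c)^2-b$, so that $ER^2\le9v$. The event
$$\mathcal E_i=\Big\{U_j\ge c\text{ for all }j\ne i,\quad\sum_{j\ne i}(U_j-c)^2\ge b-\frac{c^2}4\Big\}$$
is increasing in $(U_j)_{j\ne i}$. Hence NA gives
$$P(\mathcal E_i\cap\{U_i\le c/4\})\ge(c/4)P(\mathcal E_i). \tag{5.1}$$

The second condition in $\mathcal E_i$ reads $R\ge(U_i-c)^2-c^2/4$. So each event on the left of (5.1) implies $R\ge5c^2/16$, and these events are disjoint. On the other hand, $\bigcup_i\mathcal E_i$ contains $\{c\le m\le5c/4,\ R\ge-3c^2/16\}$.

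Let $q=P(|R|\ge3c^2/16)$. Summing (5.1) over $i$ gives $q\ge(c/4)(1/20-q)$, so $q\ge c/100$. Thus $9v\ge(3c^2/16)^2c/100$, and $\sqrt v/k\ge k^{-7/2}/5120$. $\square$

## 6. A Puzzle for the Way Home

Theorem 1 settles the first-order question, but the best rate remains open. In the plane, NA schemes can integrate all quadratics with root mean squared error $o(k^{-1/2})$, and cannot do so with error $o(k^{-1})$. We do not know where the truth lies between these, or whether the exponent $7/2$ in Theorem 4 is sharp. Our construction also gives no bound on how large $k$ must be, so it is not yet a practical algorithm.

The puzzle is to find an NA scheme that removes interactions and is as easy to generate as a Latin hypercube. Theorem 3 provides one clue: its coordinate sums must be allowed to fluctuate.

## Appendix

We prove Lemma 2. All probabilities refer to the conditioned array that defines $P^0_n$. Write $t_A=\langle s_A,e\rangle$ and $t_B=\langle s_B,e\rangle$.

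Call a sequence of events for $\omega_A$ *remote* if, for every $R$, it eventually contains no outcome with $|s_A|\le R$, and similarly for $B$. Remote events have probability tending to zero. If the boundary functions of $F_n$ tend to $+\infty$, then $\mathcal F$ is remote. If they tend to $-\infty$, then $\mathcal F^c$ is remote.

The law is invariant under $\omega\mapsto-\omega$, and the odds ratio is unchanged when both events are complemented. Reflecting, and exchanging $A$ with $B$ if necessary, we may assume that $\mathcal F$ is remote.

**Step 1. For every $M>0$, $P(t_A\le M\mid\mathcal F)\to0$.**

Let $(n_x)_{x\in\Omega}$ be the counts of $\omega_A$, and let $\sigma$ be the sum of all coordinates of $\omega_A$. The probability of a count vector is proportional to $\nu(\sigma)/\prod_xn_x!$. Here $\nu$ is the mass function of a sum of $(2n-|A|)r$ independent uniform variables on $\{-\ell,\dots,\ell\}$, and it is log-concave.

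Let $m=\lceil\sqrt n\rceil$ and $R\ge1$. Let $x'\in\Omega$ be obtained from $x$ by raising one coordinate by one. Consider a count vector in $\mathcal F$ with
$$t_A\le M,\qquad n_x-n_{x'}\ge(R+2)m, \tag{A.1}$$
and move $m$ points from $x$ to $x'$. This map is injective and stays in $\mathcal F$. It multiplies the probability by
$$\frac{\nu(\sigma+m)}{\nu(\sigma)}\prod_{l=0}^{m-1}\frac{n_x-l}{n_{x'}+l+1}.$$
The product is at least $(1+Rm/n)^m\ge R$. By log-concavity, the first ratio decreases in $\sigma$. Since $\sigma$ is at most a constant times $M\sqrt n$, the local limit theorem bounds this ratio below by some $c_M>0$ for large $n$. Hence (A.1) has probability at most $1/(c_MR)$ given $\mathcal F$.

Now suppose $t_A\le M$ and (A.1) fails for each of the at most $rN$ pairs $(x,x')$. Then $s_A(x')-s_A(x)\ge-2N(R+2)$ for all these pairs. So $s_A+C_Re\in\mathcal K$ for a constant $C_R$ independent of $n$. By (3.3), $\kappa|s_A+C_Re|\le M+C_R$. Since $\mathcal F$ is remote, such outcomes eventually lie outside $\mathcal F$.

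Therefore $\limsup P(t_A\le M\mid\mathcal F)\le rN/(c_MR)$. Letting $R\to\infty$ completes the step.

**Step 2. The corresponding statement for $\mathcal G$.**

If $\mathcal G$ is remote, Step 1 applied to $B$ shows that $t_B\to+\infty$ in probability given $\mathcal G$. Given $\omega_B$, the remaining entries of the array are bounded and exchangeable with a fixed sum, so they are nonpositively correlated. Thus $t_A$ has conditional mean $-t_B|A|/(2n-|B|)$ and bounded conditional variance. Hence $t_A\to-\infty$ in probability given $\mathcal G$.

By reflection, if $\mathcal G^c$ is remote, then $t_A\to+\infty$ in probability given $\mathcal G^c$.

**Step 3. The odds ratio.**

Let $a(t)=P(\mathcal F\mid t_A=t)$ and $b(t)=P(\mathcal G\mid t_A=t)$. Given $t_A$, the entries in $A$ are independent of the other entries, and each group consists of independent uniform variables conditioned on their sum.

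Efron's (1965) theorem states that, for independent integer-valued variables with log-concave mass functions, the conditional expectation of an increasing function given their sum is nondecreasing in that sum. So $a$ is nondecreasing and $b$ is nonincreasing. Recall also that $t_A$ has a nondegenerate normal limit. There are three cases.

*Case 1: $\mathcal G$ is remote.* By Step 1,
$$a(0)P(0\le t_A\le1)\le P(\mathcal F,\,t_A\le1)=o(P(\mathcal F)).$$
So $a(0)=o(P(\mathcal F))$. Likewise, Step 2 gives $b(0)=o(P(\mathcal G))$. Splitting according to the sign of $t_A$,
$$P(\mathcal F\cap\mathcal G)=E\{a(t_A)b(t_A)\}\le a(0)P(\mathcal G)+b(0)P(\mathcal F)=o\big(P(\mathcal F)P(\mathcal G)\big).$$
The denominator of the odds ratio is therefore $(1-o(1))P(\mathcal F)P(\mathcal G)$, and the ratio tends to zero.

*Case 2: $\mathcal G^c$ is remote.* The nondecreasing functions $a$ and $1-b$ of $t_A$ are nonnegatively correlated given $t_A\ge M$. By Steps 1 and 2,
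$$P(\mathcal F\cap\mathcal G^c)\ge\frac{P(\mathcal F,\,t_A\ge M)\,P(\mathcal G^c,\,t_A\ge M)}{P(t_A\ge M)}=(1-o(1))\frac{P(\mathcal F)P(\mathcal G^c)}{P(t_A\ge M)} .$$
The numerator of the odds ratio is at most $P(\mathcal F)P(\mathcal G^c)$, and $P(\mathcal F^c\cap\mathcal G)\to1$. So the upper limit of the ratio is at most $\lim_nP(t_A\ge M)$. Let $M\to\infty$.

*Case 3: the boundary functions of $G_n$ have a finite limit.* Then $P(\mathcal G)$ and $P(\mathcal G\mid\mathcal F^c)$ converge to the same number in $(0,1)$. For $t\ge M$,
$$b(t)\le P(\mathcal G\mid M-1\le t_A\le M).$$
In the Gaussian limit under $P_n^0$, we have $\operatorname{Cov}(\xi,\eta)=-\frac12\alpha\beta\,e\otimes e$. Conditioning on a large value of $\xi_e$ thus shifts $\eta$ far in the direction $-e$, with a conditional covariance that does not depend on that value. By (3.4), the limit in $n$ of the last bound tends to zero as $M\to\infty$. Together with Step 1, this gives $P(\mathcal G\mid\mathcal F)\to0$. The odds ratio again tends to zero. $\square$
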